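# A Converse to the Short-Step Bound for Central Paths in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many inequalities a linear program needs if $k$ components of its central path must take given values at given penalty multipliers. Any sequence of $N$ steps in the box $[1,2]^k$, with longest step $\rho$, is reproduced exactly at the multipliers $(1-\sigma)^i$ by a problem with real data, dimension $k+2$ and $O((1+\rho^2)/\sigma^2+k+N)$ inequalities. The short-step bound makes $\Omega(\rho^2/\sigma^2)$ necessary. If the box shrinks to $[1,1+o(1)]^k$, $\rho\to\infty$ and $k+N=o(\rho^2/\sigma^2)$, the least number is $(4+o(1))\rho^2/\sigma^2$. In dimension $k+1$ as many as $\exp(\Omega(\sqrt N))$ inequalities may be needed. Without the box a global obstruction appears: a sequence may need polynomially more inequalities than any of its short subsequences.

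## 1 Introduction

Gonzaga's bound of $O(n^3L)$ operations for linear programming [9] rests on one property of the central path. A relative change $\sigma=O(1/\sqrt n)$ in the penalty multiplier moves the central point by $O(\sigma\sqrt n)$ in the scaled norm. His count of rank-1 updates, a device introduced by Karmarkar [11], uses nothing about the iterates except that their steps are short.

Later algorithms also rely on relations between two points of the path. The data structure of Cohen, Lee and Song [5] is designed for short steps. The method of Jiang, Kyng and Zöcklein [10] uses an identity between two distant central points, also exploited by Vavasis and Ye [15].

It is natural to ask whether such analyses overlook something. Central paths are very special algebraic curves, and they might obey further laws. *Does every sequence of short steps occur on a central path, in a problem no larger than the step length requires?*

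We show that the answer is yes, up to a constant factor, for sequences that stay in a box and whose length and number of components are at most proportional to $n$. In narrow boxes we find the constant. For sequences with large excursions the answer is no, for a reason that cannot be seen on any small set of points.

**Earlier constructions:** Central paths have been forced into several particular shapes. Todd and Ye [14] obtained lower bounds of order $n^{1/3}$ for long-step methods. Deza, Nematollahi, Peyghami and Terlaky [6] bent the path along the edges of a Klee–Minty cube by repeating redundant inequalities. The refinement in [7] comes within logarithmic factors of $\sqrt n$ turns, and Mut and Terlaky [12] forced $n^{1/2-\delta}$ predictor-corrector iterations for a constant reduction of the multiplier. Allamigeon, Benchimol, Gaubert and Joswig [1] produced exponentially many turns over a doubly exponential range of multipliers. Wild paths for nonlinear problems or other barriers appear in [8] and, by convex interpolation, in [3].

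Here the sequence is arbitrary, it is met exactly at prescribed multipliers, and no logarithmic factor is lost. The single example $1,2,1,2,\dots$ already gives $\Omega(\sqrt n)$ oscillations for each halving of the multiplier, in dimension three.

We borrow repeated inequalities from [6], and the chaining of affine functions from Rockafellar [13]. The obstruction comes from nonnegative factorizations, as in [16] and [4], and its proof adapts the idea of the bound of Babai, Frankl and Simon [2] for set disjointness.

### 1.1 The problem

Linear programs will have the format
$$\text{minimize } c'x\quad\text{subject to } Ax=b,\ x\ge0,\qquad x\in\mathbb R^n. \tag{1}$$
The data are real, and the feasible set is bounded and contains a positive point. Its affine hull is $Q$, the null space of $A$ is $D$, and $\dim D$ is the *dimension* of the problem. A problem given by $n$ inequalities is put in this format by using its slacks as variables. The central point $x(\epsilon)$ minimizes $c'x-\epsilon\sum_j\log x_j$ over the positive feasible points.

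Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|h\|_x=\|h/x\|$ is the scaled Euclidean norm.

**Tables:** A *table* $T$ consists of positive multipliers $\epsilon_0,\dots,\epsilon_N$ and positive vectors $z^0,\dots,z^N\in\mathbb R^k$, called its rows. We assume $k,N\ge1$ and $\epsilon_{i+1}\le(1-\sigma)\epsilon_i$, with $0<\sigma<1$. A problem *realizes* $T$ if the first $k$ components of $x(\epsilon_i)$ equal $z^i$ for every $i$. Our object is the least number $n(T)$ of inequalities in such a problem.

The table satisfies the *short-step condition* with constant $\lambda$ if
$$\|z^l-z^i\|_{z^i}\le\sqrt\lambda\;\frac{|\epsilon_l-\epsilon_i|}{\epsilon_i}\qquad\text{for all } i,l. \tag{2}$$
For $\lambda=n$ this is inequality (25) of [9] without its error term. We also define
$$\nu(T)=\max_{i\ne l}\ \frac1{(1-\sqrt\theta)^2}\sum_{j=1}^k\frac{(r_j-\sqrt\theta)^2}{r_j},\qquad\text{where } r=\frac{z^l}{z^i},\quad\theta=\frac{\epsilon_l}{\epsilon_i}. \tag{3}$$
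The maximized quantity is symmetric in $i$ and $l$.

### 1.2 Outline of the results

Section 2 lists the relations between two central points, which give $n(T)\ge\nu(T)$.

Section 3 contains the construction. Two variables are added to $z$. One is a clock that reads $\sqrt\epsilon$. The other is the cost, which is bounded below by one affine function for each row. A fixed point argument chooses their slopes.

Section 4 shows that (2) implies $n(T)=O(\lambda+k+N+\sigma^{-2})$. It then finds the constant for narrow boxes, and shows that one additional variable is not enough.

Section 5 treats unrestricted tables. They all satisfy $n(T)=O(\nu(T)+k+N\sigma^{-2})$, but the product $N\sigma^{-2}$ cannot be replaced by the sum $N+\sigma^{-2}$.

## 2 Two points on a central path

Let $s(\epsilon)=\epsilon e/x(\epsilon)$. The optimality condition for $x(\epsilon)$ says that $s(\epsilon)-c$ is orthogonal to $D$. Hence differences of vectors $x(\cdot)$ are orthogonal to differences of vectors $s(\cdot)$. The first lemma is a standard consequence.

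**Lemma 2.1** *Let $r$ be either $x(\theta\epsilon)/x(\epsilon)$ or $s(\theta\epsilon)/s(\epsilon)$. Then*
$$\sum_{j=1}^n\Big(r_j+\frac\theta{r_j}\Big)=n(1+\theta),\qquad\sum_{j=1}^n\frac{(r_j-\sqrt\theta)^2}{r_j}=n(1-\sqrt\theta)^2. \tag{4}$$
*In particular $n(T)\ge\nu(T)$. If $\theta\ge1/2$, then also*
$$\sum_{j=1}^n\frac{(r_j-1)^2}{r_j}\le3n(1-\theta)^2. \tag{5}$$

**Proof:** For both choices of $r$, orthogonality reads $\sum_j(r_j-1)(r_j-\theta)/r_j=0$. Expanding gives (4). The same equation can be written as
$$\sum_j\frac{(r_j-1)^2}{r_j}=(\theta-1)\sum_j\frac{r_j-1}{r_j}.$$
By the Cauchy–Schwarz inequality the left side is at most $(1-\theta)^2\sum_j1/r_j$. By (4), $\sum_j1/r_j\le n(1+\theta)/\theta\le3n$, completing the proof.

We shall use twice the elementary inequality
$$\frac1{1-\exp(-t)}\le1+\frac1t\qquad(t>0). \tag{6}$$

**Lemma 2.2** *Condition (2) holds in each of the following cases.*

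*(i) $z^l\le\Gamma\max\{1,\epsilon_l/\epsilon_i\}\,z^i$ for all $i,l$, and $\sqrt\lambda=\sqrt{\Gamma\nu(T)}+\sqrt k$.*

*(ii) All rows are in $[1,2]^k$, $\|z^{i+1}-z^i\|\le\rho$ for all $i$, and $\sqrt\lambda=\rho/\sigma+\sqrt k$.*

**Proof:** Let $r,\theta$ be as in (3). In case (i), $r_j\le\Gamma(1+\sqrt\theta)^2$, and so $\|r-\sqrt\theta e\|^2\le\Gamma\nu(T)(1-\theta)^2$. It remains to add $\|\sqrt\theta e-e\|\le\sqrt k\,|1-\theta|$.

In case (ii) let $d=|i-l|$. Then $\|r-e\|\le\min\{\rho d,\sqrt k\}$, and $1/|1-\theta|\le1+1/(\sigma d)$ by (6). Multiplying these inequalities completes the proof.

Case (i) allows components that tend to zero. It says that neither $z^i$ nor $\epsilon_ie/z^i$ grows by more than a factor $\Gamma$ as the multiplier decreases.

**Spacing of the multipliers:** Define
$$u_i=\sqrt{\epsilon_i},\qquad\omega_{im}=\frac{u_i+u_m}{|u_i-u_m|},\qquad\kappa=\max_i\sum_{m\ne i}\omega_{im}^2 .$$
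Then $\omega_{im}=\coth\tau_{im}$, where $\tau_{im}=\frac14|\log(\epsilon_i/\epsilon_m)|\ge\sigma|i-m|/4$. Consequently
$$1\le\omega_{im}^2\le1+\frac{16}{\sigma^2(i-m)^2},\qquad\kappa\le N+\frac{53}{\sigma^2}. \tag{7}$$

## 3 The construction

Throughout this section $T$ satisfies (2). We fix $\gamma\in(0,1/8]$ and an integer
$$W\ge\max\{\lambda,\ k,\ 2000\,\kappa/\gamma^3\}. \tag{8}$$

### 3.1 The clock and the affine functions

Append $W$ copies of the clock to each row, obtaining $y^i=(z^i,u_ie)\in\mathbb R^{k+W}$. Write $\|h\|_i=\|h/y^i\|$, with dual norm $\|g\|_i^*=\|y^ig\|$. Since $\lambda\le W$ and $|u_l/u_i-1|\le|\epsilon_l/\epsilon_i-1|$,
$$\|y^l-y^i\|_i\le\sqrt{2W}\,|\epsilon_l-\epsilon_i|/\epsilon_i. \tag{9}$$

The unknown is a sequence $\xi=(\xi^0,\dots,\xi^N)$ of slopes in $\mathbb R^{k+W}$. We measure it by the seminorm
$$[\xi]=\max_{i\ne m}\frac{\|\xi^m-\xi^i\|_i^*}{|\epsilon_m-\epsilon_i|}.$$
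The slopes will be near $s^i=\epsilon_ie/y^i$. Split this sequence as $s=a+t$, with $a^i=(0,u_ie)$ and $t^i=(\epsilon_ie/z^i,0)$. Then
$$[a]\le\sqrt W,\qquad[t]\le\sqrt\lambda+\sqrt k,\qquad[s]\le3\sqrt W. \tag{10}$$
The first bound follows from $u_i|u_m-u_i|\le|\epsilon_m-\epsilon_i|$. The second follows from (2) and
$$\epsilon_mz^i/z^m-\epsilon_ie=\epsilon_m(z^i/z^m-e)+(\epsilon_m-\epsilon_i)e.$$

Given $\xi$, define affine functions $\ell_m(y)=\alpha_m+\langle\xi^m,y\rangle$ by setting $\alpha_0=0$ and requiring that $\ell_q$ and $\ell_{q+1}$ agree at $\bar y^q=(y^q+y^{q+1})/2$. The *gaps*
$$G_{mi}(\xi)=\ell_i(y^i)-\ell_m(y^i)$$
are linear in $\xi$, and $G_{ii}=0$.

**Lemma 3.1** *For every $\xi$ and all $i,m$,*
$$|G_{mi}(\xi)|\le9\sqrt W\,[\xi]\,(u_i-u_m)^2,\qquad G_{mi}(a)=\tfrac12W(u_i-u_m)^2 .$$

**Proof:** Let $q$ run from $\min\{i,m\}$ to $\max\{i,m\}-1$. Summing the differences $\ell_{q+1}-\ell_q$ gives
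$$G_{mi}(\xi)=\operatorname{sign}(i-m)\sum_q\langle\xi^{q+1}-\xi^q,\ y^i-\bar y^q\rangle. \tag{11}$$
For $\xi=a$ the summand is $\frac W2\big((u_i-u_q)^2-(u_i-u_{q+1})^2\big)$, which proves the equality.

For the inequality, suppose first that $m<i$. By (9),
$$\|y^i-\bar y^q\|_q\le\tfrac32\sqrt{2W}\,(1-\epsilon_i/\epsilon_q)\le\tfrac32\sqrt{2W}\,(1-\epsilon_i/\epsilon_m).$$
Also $\|\xi^{q+1}-\xi^q\|_q^*\le[\xi](\epsilon_q-\epsilon_{q+1})$. Therefore
$$|G_{mi}|\le\tfrac32\sqrt{2W}\,[\xi]\,\frac{(\epsilon_m-\epsilon_i)^2}{\epsilon_m}\le9\sqrt W\,[\xi]\,(u_m-u_i)^2 .$$

Now suppose that $m>i$, and let $\bar\xi^q=(\xi^q+\xi^{q+1})/2$. Since $\ell_{q+1}(y^{q+1})-\ell_q(y^q)=\langle\bar\xi^q,y^{q+1}-y^q\rangle$, we have
$$G_{mi}=\sum_q\langle\xi^m-\bar\xi^q,\ y^{q+1}-y^q\rangle .$$
Here $\|\xi^m-\bar\xi^q\|^*_q\le\frac32[\xi](\epsilon_q-\epsilon_m)$. By (9), each summand has absolute value at most $\frac32\sqrt{2W}[\xi](\epsilon_q-\epsilon_{q+1})(1-\epsilon_m/\epsilon_i)$. Summing as before completes the proof.

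### 3.2 The weights

For the rest of the section we assume that the clock dominates the table, in the sense that
$$G_{mi}(s)\ge2\gamma W(u_i-u_m)^2\qquad\text{for all } i,m. \tag{12}$$
Call $\xi$ *admissible* if $[\xi-s]\le\gamma\sqrt W/9$, and put $w=\gamma W$. By (10) and Lemma 3.1, an admissible sequence satisfies
$$[\xi]\le4\sqrt W,\qquad w(u_i-u_m)^2\le G_{mi}(\xi)\le36W(u_i-u_m)^2. \tag{13}$$

For such a sequence, let $h_i$ be the unique positive root of
$$\sum_{m=0}^N\frac{\epsilon_i}{h+G_{mi}}=1. \tag{14}$$
Define the slacks $x_{mi}=h_i+G_{mi}$ and the weights $\pi_{im}=\epsilon_i/x_{mi}$. For $m\ne i$, (13) gives
$$\pi_{im}\le\frac{\omega_{im}^2}w,\qquad\frac{|\epsilon_m-\epsilon_i|}{x_{mi}}\le\frac{\omega_{im}}w. \tag{15}$$
In particular $1-\pi_{ii}\le\kappa/w\le1/3$, and hence $\epsilon_i\le h_i\le2\epsilon_i$.

At the point $y^i$ the barrier sees the average slope $\sum_m\pi_{im}\xi^m$, which differs from $\xi^i$ by
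$$Y^i=\sum_m\pi_{im}(\xi^m-\xi^i).$$
The main estimate says that this error is small in the same seminorm.

**Lemma 3.2** *If $\xi$ is admissible, then $[Y]<\gamma\sqrt W/9$.*

**Proof:** Fix $i\ne l$ and let $\Delta=|\epsilon_l-\epsilon_i|$. Rearranging the sums,
$$Y^l-Y^i=\sum_{m\ne i,l}(\pi_{lm}-\pi_{im})(\xi^m-\xi^i)-(1-\pi_{ll}+\pi_{il})(\xi^l-\xi^i). \tag{16}$$
We claim that for $m\ne i,l$,
$$|\pi_{lm}-\pi_{im}|\,|\epsilon_m-\epsilon_i|\le\frac{25(\omega_{im}^2+\omega_{lm}^2)}{\gamma w}\,\Delta. \tag{17}$$
Let $g_i=\min\{\epsilon_i,|\epsilon_m-\epsilon_i|\}$, and define $g_l$ in the same way. By (15), $\pi_{im}|\epsilon_m-\epsilon_i|\le\omega_{im}^2g_i/w$, and likewise with $l$ in place of $i$.

*First case: $g_i\le2\Delta$.* Then $g_l\le3\Delta$. The left side of (17) is at most
$$\pi_{im}|\epsilon_m-\epsilon_i|+\pi_{lm}\big(|\epsilon_m-\epsilon_l|+\Delta\big)\le(2\omega_{im}^2+4\omega_{lm}^2)\Delta/w .$$

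*Second case: $g_i>2\Delta$.* The definitions give
$$\pi_{lm}-\pi_{im}=\frac{(\epsilon_l-\epsilon_i)-\pi_{im}(x_{ml}-x_{mi})}{x_{ml}}, \tag{18}$$
$$x_{ml}-x_{mi}=(h_l-h_i)+G_{il}+\langle\xi^i-\xi^m,y^l-y^i\rangle .$$
We have $|h_l-h_i|\le3\epsilon_i\le3\omega_{il}\Delta$. Since $\omega_{im}\omega_{il}\le\kappa\le w/3$, it follows from (15) that $\pi_{im}|h_l-h_i|\le\omega_{im}\Delta$.

By (9), (13) and $2\Delta<|\epsilon_m-\epsilon_i|$, the other two terms together have absolute value at most
$$\frac{36W\Delta^2}{\epsilon_i}+\frac{4\sqrt2\,W\Delta|\epsilon_m-\epsilon_i|}{\epsilon_i}\le\frac{24W\Delta|\epsilon_m-\epsilon_i|}{\epsilon_i}.$$
After multiplication by $\pi_{im}$ this is at most $24\omega_{im}\Delta/\gamma$, by (15). The numerator in (18) is thus at most $25\omega_{im}\Delta/\gamma$ in absolute value. Finally,
$$\frac{|\epsilon_m-\epsilon_i|}{x_{ml}}\le\frac{2|\epsilon_m-\epsilon_l|}{x_{ml}}\le\frac{2\omega_{lm}}w ,$$
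and (17) follows from $2\omega_{im}\omega_{lm}\le\omega_{im}^2+\omega_{lm}^2$.

Now apply $\|\cdot\|_i^*$ to (16) and divide by $\Delta$. By (17), (13) and (8),
$$[Y]\le\Big(\frac{50\kappa}{\gamma w}+\frac{2\kappa}w\Big)[\xi]\le\frac{204\,\kappa}{\gamma^2\sqrt W}\le0.102\,\gamma\sqrt W,$$
completing the proof.

### 3.3 The linear program

**Theorem 3.3** *If (2), (8) and (12) hold, then $T$ is realized by a problem of dimension $k+2$ with $W+k+N+2$ inequalities.*

**Proof:** We shall choose $\xi$ and a large number $M$ in the problem
$$\text{minimize } v\quad\text{subject to}\quad y\ge0,\qquad v\ge\ell_m(y)\ \ (0\le m\le N),\qquad v\le M. \tag{19}$$

The differences $\xi^m-\xi^0$ are bounded over all admissible sequences, and so is $Y^0$. Take $R>\sup\|Y^0\|$. Let $\mathcal B$ be the compact convex set of admissible sequences with $\|\xi^0-s^0\|\le R$. By Lemma 3.2, the continuous map
$$\Phi(\xi)^i=s^i+\xi^i-\sum_m\pi_{im}\xi^m,$$
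which equals $s^i-Y^i$, sends $\mathcal B$ into its interior.

To account for the constraint $v\le M$, replace the right side of (14) by
$$1+\frac{\epsilon_i}{M-h-\ell_i(y^i)} .$$
The numbers $\ell_i(y^i)$ are bounded on $\mathcal B$. For large $M$, monotonicity of both sides shows that the new equation has a unique root in $(0,M-\ell_i(y^i))$. This root is continuous in $\xi$ and smaller than the old one. On $(0,2\epsilon_i]$ the left side of (14) has derivative at most $-1/(4\epsilon_i)$, so the new root tends uniformly to the old one as $M\to\infty$.

Hence, for large $M$, the map $\Phi$ formed with the new weights still sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. With $v_i=h_i+\ell_i(y^i)$, this point satisfies
$$\sum_m\pi_{im}\xi^m=\frac{\epsilon_ie}{y^i},\qquad\sum_m\pi_{im}=1+\frac{\epsilon_i}{M-v_i},\qquad\pi_{im}=\frac{\epsilon_i}{v_i-\ell_m(y^i)} .$$
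These equations say that the penalized objective of (19), with multiplier $\epsilon_i$, is stationary at the strictly feasible point $(y^i,v_i)$. That point is therefore central.

Adding the inequalities $v\ge\ell_m(y)$ with weights $\pi_{0m}$ gives $(\sum_m\pi_{0m})v\ge\langle s^0,y\rangle+\text{const}$. Together with $y\ge0$ and $v\le M$, this bounds the feasible set.

Finally, require the last $W$ components of $y$ to be equal, keeping all $W$ inequalities. The points $(y^i,v_i)$ remain minimizers and the dimension becomes $k+2$, completing the proof.

## 4 The number of inequalities

### 4.1 The converse

**Theorem 4.1** *Let $T$ satisfy (2). For every integer $n\ge10^8(\lambda+k+N+\sigma^{-2})$, some problem of dimension $k+2$ with $n$ inequalities realizes $T$.*

**Proof:** Take $\gamma=1/8$ and $W=n-k-N-2$. By (7), condition (8) holds. Also $\sqrt W\ge36(\sqrt\lambda+\sqrt k)$, so that (10) and Lemma 3.1 give
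$$G_{mi}(s)=G_{mi}(a)+G_{mi}(t)\ge\big(\tfrac12-\tfrac14\big)W(u_i-u_m)^2 .$$
This is (12), and Theorem 3.3 completes the proof.

For the tables of Lemma 2.2(i) we conclude that
$$\nu(T)\le n(T)\le O\big(\Gamma\nu(T)+k+N+\sigma^{-2}\big).$$
For a geometric schedule, as used in [9], the result takes the following form.

**Theorem 4.2** *Let $\epsilon_i=(1-\sigma)^i$, let all rows be in $[1,1+\eta]^k$ with $\eta\le1$, and let $\rho=\max_i\|z^{i+1}-z^i\|$.*

*(i) We have $\ \rho^2/(24\sigma^2)\le n(T)\le O\big((1+\rho^2)/\sigma^2+k+N\big)$.*

*(ii) Along any sequence of such tables with $\eta\to0$, $\rho\to\infty$ and $k+N=o(\rho^2/\sigma^2)$,*
$$n(T)=(4+o(1))\,\rho^2/\sigma^2 .$$

*The lower bounds hold in every dimension, and the upper bounds are achieved in dimension $k+2$.*

**Proof:** Apply (4) to the longest step, with $r=z^{i+1}/z^i$ and $\theta=1-\sigma$. Since $r_j\le1+\eta$,
$$\frac\rho{1+\eta}\le\|r-e\|\le\big(\sqrt{(1+\eta)n}+\sqrt k\big)\big(1-\sqrt{1-\sigma}\big).$$
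Together with $k\le n$, this gives the lower bound in (i). In case (ii), $\rho^2\le k=o(\rho^2/\sigma^2)$ forces $\sigma\to0$, and the same inequality gives the lower bound there. The upper bound in (i) follows from Lemma 2.2(ii) and Theorem 4.1.

For the upper bound in (ii), fix $\delta\in(0,1]$. Take $W=\lceil4(1+\delta)\rho^2/\sigma^2\rceil$ and $\gamma=\delta/10$. By Lemma 2.2(ii) and (7), condition (8) eventually holds.

To check (12), we use in (11) the bounds
$$\|t^{q+1}-t^q\|\le(\rho+\sigma\sqrt k)\epsilon_q=(1+o(1))\rho\,\epsilon_q,$$
$$\big\|z^i-\tfrac12(z^q+z^{q+1})\big\|\le\min\big\{\rho\,|i-q-\tfrac12|,\ \sqrt k\big\}.$$
With $d=|i-m|$ and $\epsilon^+=\max\{\epsilon_i,\epsilon_m\}$, they give
$$|G_{mi}(t)|\le(1+o(1))\,\rho\,\epsilon^+\min\{\rho d^2/2,\ \sqrt k/\sigma\}.$$
By (6), $\sqrt{\epsilon^+}/|u_i-u_m|\le1+2/(\sigma d)$. Hence, uniformly in $i\ne m$,
$$\frac{|G_{mi}(t)|^{1/2}}{|u_i-u_m|}\le(1+o(1))\Big(\frac{\sqrt2\,\rho}\sigma+\Big(\frac{\rho\sqrt k}\sigma\Big)^{1/2}\Big)=(\sqrt2+o(1))\frac\rho\sigma .$$
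It follows that $G_{mi}(s)\ge\big(\frac\delta{2(1+\delta)}-o(1)\big)W(u_i-u_m)^2$, and (12) eventually holds. Theorem 3.3 then uses $(1+o(1))W$ inequalities. Since $\delta$ is arbitrary, the proof is complete.

### 4.2 The length and the dimension

In dimension $k+2$ the term $N$ cannot be dropped. Such a problem is described by at most $(k+3)(n+1)$ real numbers. For fixed multipliers, the $k(N+1)$ entries of the table depend semialgebraically on these numbers. Almost every table therefore needs $n\ge(N+1)/4-1$.

We now show that the dimension cannot be lowered.

**Theorem 4.3** *Let $T$ have multipliers in $[1/2,1]$ and rows that affinely span $\mathbb R^k$. Suppose that $z^0,\dots,z^{2K}$ alternate between $e$ and $(2,1,\dots,1)$, beginning with $e$, where $K\ge1$. Then a problem of dimension at most $k+1$ that realizes $T$ has $n\ge\exp(\Omega(\sqrt K))$.*

**Proof:** Write $x^i=x(\epsilon_i)$ and $v_i=c'x^i$. For $i<2K$, the optimality conditions give
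$$\Big(\frac1{\epsilon_{i+1}}-\frac1{\epsilon_i}\Big)(v_i-v_{i+1})=\sum_j\frac{(x^i_j-x^{i+1}_j)^2}{x_j^ix_j^{i+1}}>0 .$$
Since the rows span $\mathbb R^k$, $z^0=z^2$ and $v_0\ne v_2$, the first $k$ components and the cost form a system of affine coordinates on $Q$.

Let $\bar x(v)$ be the point with coordinates $(e,v)$. It is positive on $I=[v_{2K},v_0]$. Let $g\in D$ be the direction that raises the first coordinate by one and fixes the other coordinates, including the cost. Define
$$\phi(v)=\sum_jg_j/\bar x_j(v).$$
Since $c'g=0$, we have $\sum_jg_j/x_j^i=0$ for all $i$. Thus $\phi(v_i)=0$ for even $i\le 2K$. For odd $i<2K$ we have $x^i=\bar x(v_i)+g$, and so
$$\phi(v_i)=\sum_j\frac{g_j^2}{\bar x_j(v_i)\,x_j^i}\ge\frac12,\qquad\Big(\sum_j\frac{|g_j|}{\bar x_j(v_i)}\Big)^2\le\phi(v_i)\big(n+\phi(v_i)\big). \tag{20}$$
The second relation is the Cauchy–Schwarz inequality.

By (4), the values of $\bar x_j$ at the two ends of $I$ differ by a factor of at most $3n$. If $I$ is parameterized affinely by $\tau\in[0,1]$, then
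$$\Big|\frac{d\log\bar x_j}{d\tau}\Big|\le\frac1{\min\{\tau,1-\tau\}+1/(3n)} .$$
So $I$ splits into $O(\log n)$ intervals, on each of which every $\bar x_j$ varies by a factor of at most $3/2$.

Suppose that one of these intervals contains $d\ge2$ values $v_i$ with even $i$, and call them $w_1,\dots,w_d$. Then
$$\phi(v)=\sum_j\frac{g_j}{\bar x_j(v)}\prod_{q=1}^d\Big(1-\frac{\bar x_j(v)}{\bar x_j(w_q)}\Big),$$
because the difference of the two sides is a polynomial of degree less than $d$ with $d$ zeros. The interval also contains some $v_i$ with odd $i$, where each product is at most $2^{-d}$ in absolute value. By (20), $4^d\le1+2n$. Hence $K=O(\log^2n)$, completing the proof.

For fixed $k$, $N=O(K)$ and geometrically spaced multipliers from $1$ to $1/2$, such a table in $[1,2]^k$ needs only $O(K^2)$ inequalities in dimension $k+2$.

## 5 Tables with large excursions

We now remove all restrictions on the rows. The number $\nu(T)$ still decides the question when the table has few rows.

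**Theorem 5.1** *Every table satisfies $n(T)\le4\nu(T)+2k+546\,N/\sigma^2$.*

**Proof:** Let $W=\lceil2\nu(T)+k+272N/\sigma^2\rceil$. For a positive sequence $f=(f_0,\dots,f_N)$, put
$$\Psi_{il}(f)=f_i/f_l+f_l/f_i-2 .$$
For $i\ne l$, let $d_{il}=\Psi_{il}(u)=4\sinh^2\tau_{il}\ge\sigma^2/4$. Let $V_{il}$ be the sum of $\Psi_{il}$ over the $k$ sequences $(z_j^i/u_i)_i$. By (3), $0\le V_{il}\le\nu(T)d_{il}$.

We seek a positive symmetric matrix $E$, with unit diagonal and rows $E_0,\dots,E_N$, such that
$$V_{il}+\sum_m\Psi_{il}(E_m)=Wd_{il}\qquad(i\ne l). \tag{21}$$
Separating the terms $m=i,l$ turns this into
$$E_{il}=\tfrac12Wd_{il}+\Big(2-\frac1{E_{il}}\Big)-\tfrac12V_{il}-\tfrac12\sum_{m\ne i,l}\Psi_{il}(E_m). \tag{22}$$

Consider the symmetric matrices with unit diagonal and $\frac14Wd_{il}\le E_{il}\le Wd_{il}$. Since $\tau_{mi}\le\tau_{ml}+\tau_{il}$, the addition formula for $\sinh$ and (7) give
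$$d_{mi}/d_{ml}\le\tfrac14d_{il}(\omega_{ml}+\omega_{il})^2\le17d_{il}/\sigma^2 .$$
Thus $0\le\Psi_{il}(E_m)\le136d_{il}/\sigma^2$ for $m\ne i,l$. Also $E_{il}\ge1$, so that $0\le2-1/E_{il}\le8d_{il}/\sigma^2$. The right side of (22) therefore differs from $\frac12Wd_{il}$ by at most
$$\big(\nu(T)/2+68N/\sigma^2\big)d_{il}\le\tfrac14Wd_{il},$$
and Brouwer's theorem provides a solution.

Complete the $k+N+1$ sequences in (21) to a list $f^1,\dots,f^W$ by adding constant sequences. Define
$$x^i=u_i\,(f^1_i,\dots,f^W_i,\ 1/f^1_i,\dots,1/f^W_i),\qquad s^i=\epsilon_ie/x^i .$$
By (21), $\langle x^i,s^l\rangle=W(\epsilon_i+\epsilon_l)$ for all $i,l$. Let $Q$ be the affine hull of the points $x^i$, and let $c=s^0$. Then every $s^l-c$ is orthogonal to $D$, and so $x^l=x(\epsilon_l)$.

It remains to check boundedness. The matrix $B_{im}=u_i/(u_mE_{mi})$ has unit diagonal. Its other entries are at most $4\omega_{im}^2/W$, and they add up to at most $1/4$ in each row. So $B$ is invertible and $B^{-1}e>0$. Up to fixed positive factors, row $i$ of $B$ lists $N+1$ components of $x^i$. These components therefore determine the points of $Q$, and on $Q$ they satisfy a linear equation with positive coefficients. The feasible set is bounded, completing the proof.

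The last theorem shows that long tables can hide a further obstruction.

**Theorem 5.2** *For arbitrarily large $\Lambda$ there is a table $T$ with $\nu(T)+k+N+\sigma^{-2}=O(\Lambda)$ such that:*

*(i) any $\Lambda^{1/21}$ of its rows, with their multipliers, are realized with $O(\Lambda)$ inequalities;*

*(ii) $n(T)=\Omega(\Lambda^{1+1/168})$.*

**Proof:** *The table.* Let $p>20$ be a prime, $K=p^{20}$ and $\Lambda=p^2K^2=p^{42}$. The $k=p^2$ components are indexed by the plane $\mathbb F_p^2$.

The first $K$ rows are indexed by the polynomials $f$ over $\mathbb F_p$ of degree less than 20. The last $K$ rows are indexed by the monic polynomials $g$ of degree 20. In each half, polynomials that differ by a constant form a *block* of $p$ consecutive rows. The multipliers are $2^{-i/K}$ in the first half and $2^{-2-i/K}$ in the second, for $0\le i<K$. We may take $\sigma=1/(2K)$.

Let $\chi_f$ be the indicator vector of the graph of $f$. Define the rows by
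$$z^f=\Lambda(\chi_f+e/p),\qquad\epsilon_ge/z^g=\chi_g+e/p .$$
Let $H_{fg}+1\le20$ be the number of common points of the graphs of $f$ and $g$. Then
$$\langle z^f,\epsilon_ge/z^g\rangle=\Lambda(H_{fg}+4). \tag{23}$$

To bound $\nu(T)$, take $\theta<1$ in (3), so that the sum there is at most $\sum_j(r_j+1/r_j)$. For two rows in the same half, at most $2p$ terms are $O(p)$ and the others are $O(1)$, while $1-\sqrt\theta=\Omega(1/K)$. For rows in different halves, $\theta\le1/2$, and the sum is $O(\Lambda)$ by (23) and $z^g\le z^f$. Thus $\nu(T)=O(\Lambda)$. Part (i) follows from Theorem 5.1, since $\Lambda^{1/21}=p^2$ and $p^2/\sigma^2=4\Lambda$.

*A sum that must vanish.* Suppose that a problem with $n$ inequalities realizes $T$. Write $x^f=x(\epsilon_f)$ and $s^g=s(\epsilon_g)$. By (4),
$$\langle x^f,s^g\rangle\le2n. \tag{24}$$

Let $\mathbf E$ denote the mean over independent uniform $f$ and $g$. The graphs in a block partition the plane. Hence $H_{fg}$ has mean zero when either index runs over a block and the other is fixed. The values of $f$ at any 20 distinct points are independent and uniform, and the same holds for $g$. In particular $\mathbf EH_{fg}^2=1-1/p$.

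By orthogonality, $\langle x^f,s^g\rangle$ is a function of $f$ plus a function of $g$. The numbers $C_j=\mathbf E(x_j^fs_j^gH_{fg})$ therefore add up to zero, and (23) gives
$$\sum_{j>k}C_j=-\Lambda(1-1/p). \tag{25}$$

Let $\bar x_j=\mathbf Ex_j^f$ and $\bar s_j=\mathbf Es_j^g$. Call an index $j>k$ *flat* if $\max_fx_j^f\le p^5\bar x_j$ and $\max_gs_j^g\le p^5\bar s_j$.

*Flat indices.* Consider the probability vectors on the plane
$$\mu=\frac{\mathbf E(x_j^f\chi_f)}{p\,\bar x_j},\qquad\tilde\mu=\frac{\mathbf E(s_j^g\chi_g)}{p\,\bar s_j},\qquad\mu_0=\frac e{p^2}.$$
The entries of $\mu-\mu_0$ and $\tilde\mu-\mu_0$ are at least $-p^{-2}$. Consequently
$$C_j=\bar x_j\bar s_j\,p^2\langle\mu-\mu_0,\tilde\mu-\mu_0\rangle\ge-\bar x_j\bar s_j\big(\|\mu-\mu_0\|_1+\|\tilde\mu-\mu_0\|_1\big).$$

Let $\zeta$ be the sign vector of $\mu-\mu_0$, and put $F_f=\langle\zeta,\chi_f/p-\mu_0\rangle$. This is the average of $p$ centered variables that are bounded by 2 and 20-wise independent. In the expansion of its twentieth power, only the $O(p^{10})$ terms in which no variable appears exactly once can have nonzero mean. So $\mathbf EF_f^{20}=O(p^{-10})$. Jensen's inequality with the weights $x_j^f/\bar x_j\le p^5$ gives
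$$\|\mu-\mu_0\|_1=\mathbf E\Big(\frac{x_j^f}{\bar x_j}F_f\Big)\le\big(p^5\,\mathbf EF_f^{20}\big)^{1/20}=O(p^{-1/4}).$$
The same holds for $\tilde\mu$. By (24), $\sum_j\bar x_j\bar s_j\le2n$. The flat indices thus contribute at least $-O(np^{-1/4})$ to (25).

*The other indices.* Let $J$ be the set of $j>k$ with $\max_fx_j^f>p^5\bar x_j$. By (24), for every $g$,
$$\bar x_js_j^g\le2np^{-5}\quad(j\in J),\qquad\sum_j\bar x_js_j^g\le2n. \tag{26}$$
Let $g^*$ be the first polynomial in the block of $g$. Since $H$ has mean zero on blocks,
$$|C_j|\le19\,\bar x_j\,\mathbf E|s_j^g-s_j^{g^*}| .$$
Within a block, $1-\epsilon_g/\epsilon_{g^*}\le p/K=p^2/\sqrt\Lambda$. The Cauchy–Schwarz inequality, (5) and (26) now give
$$\sum_{j\in J}\bar x_j|s_j^g-s_j^{g^*}|\le\Big(\sum_{j\in J}\bar x_j^2s_j^gs_j^{g^*}\Big)^{1/2}\frac{\sqrt{3n}\,p^2}{\sqrt\Lambda}\le2n\,p^{-1/2}\sqrt{3n/\Lambda}.$$
The remaining indices have $\max_gs_j^g>p^5\bar s_j$. They are treated in the same way, with $x$ and $s$ exchanged.

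Substituting these estimates in (25), we obtain
$$1=O\big((n/\Lambda)\,p^{-1/4}+(n/\Lambda)^{3/2}p^{-1/2}\big).$$
Hence $n/\Lambda=\Omega(p^{1/4})=\Omega(\Lambda^{1/168})$, completing the proof.

## 6 Conclusion

**The Hessian matrices:** The matrices met along the path can be prescribed as well. Let $T$ satisfy (2), and let $B$ be any matrix with $k$ rows and independent columns. Realize the doubled table $(z^i,z^i)$ by Theorem 4.1, and require its two copies of $z$ to be equal. Then introduce free variables $w$, and replace the two copies of $z\ge0$ by $z\pm Bw\ge0$.

The penalized objective is strictly convex and even in $w$, so the central points have $w=0$ and are otherwise unchanged. At the multiplier $\epsilon_i$, the Hessian of the barrier has the diagonal block $2B'Z_i^{-2}B$, where $Z_i=\operatorname{diag}(z^i)$. Thus every such sequence of matrices occurs along a central path with $O(\lambda+k+N+\sigma^{-2})$ inequalities. An updating scheme for arbitrary problems must be prepared for all of them.

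**What remains open:** Our problems are obtained from Brouwer's theorem, and we make no claim about the length of their data. The argument of Section 4.2 for the term $N$ applies only in dimension $k+2$, and higher dimensions may accommodate longer tables. The exponent in Theorem 5.2 was not optimized, and we do not know its best value.

That theorem also shows that central paths obey restrictions which no relation among a few points expresses. It would be interesting to know whether a long-step algorithm can profit from them.
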